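# Exact penalization of Sobolev objectives by directional minimal time functions with integrable weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apetrii, Durea and Strugariu proved that the directional minimal time function is an exact penalty for Lipschitz objectives. We extend their theorem to lower semicontinuous objectives of class $W^{1,p}$ on $\mathbb R^n$ and to closed sets $U$ of unit directions with $1+\dim U<p$, where $\dim$ is the upper box dimension. The Lipschitz constant is replaced by a weight in $L^p$ which does not depend on the feasible set. The threshold is sharp: if $1\le p<1+\dim U$, some problem admits no weight in any $L^q$, $q>0$. For gradients in $L^{p,1}$ and weights in $L^{p,\infty}$ we obtain a necessary and sufficient condition on $U$. For continuous objectives with a $p$-integrable upper gradient, we also prove versions for Pareto minima and for Gaussian measures on Banach spaces.

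*MSC:* 90C31, 49J52, 46E35, 42B25

*Keywords:* Penalization; Directional minimal time function; Sobolev functions; Box dimension; Pareto efficiency

## 1. Introduction

An exact penalty removes the constraints of an optimization problem without destroying the minimality of its solutions. For a Lipschitz objective, Clarke [7, Proposition 2.4.3] showed that a multiple of the distance to the feasible set is such a penalty, and Ye [21] treated vector problems in the same way. Apetrii, Durea and Strugariu [1, Theorem 2.1] replaced the distance by the time needed to reach the feasible set along a fixed direction. Their penalty is at least as large as Clarke's and their hypothesis is the same. It is therefore natural to ask which objectives can be penalized along directions although they cannot be penalized by the distance.

Outside the Lipschitz class, exactness has been characterized by calmness-type properties of the particular problem [8,12], and derived from qualification conditions linking the objective to the constraints [14]. For directionally Lipschitz objectives, exactness of the distance is asserted in the preprint [3, Theorem 1], but the objective $x^{1/3}$ with feasible set $[0,\infty)$ shows that a further hypothesis is needed there.

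Here we keep the feasible set an arbitrary closed set and replace boundedness of the gradient by $p$-integrability. The penalty coefficient must then be allowed to depend on the point (Example 2.5), and we ask that it be as integrable as the gradient. For a closed set $U$ of unit directions in $\mathbb R^n$ and lower semicontinuous objectives, we show that this is possible if $p>1+\dim U$ and impossible in general if $p<1+\dim U$. Thus the distance function fails for $p<n$, while finitely many directions work for every $p>1$. At $p=1+\dim U$ our answer is complete in the Lorentz scale. In the $L^p$ scale a gap remains at this one exponent (see Theorem 3.4).

The proof rests on an estimate for difference quotients along $U$, whose extreme cases are classical. For one direction it is the Hardy–Littlewood theorem, and for the whole sphere it underlies the differentiability theorems of Calderón [6] and Stein [20]. The intermediate cases do not follow by applying the directional maximal operator to the gradient, since that operator can be unbounded on every $L^p$, $p<\infty$, for a Cantor set of directions [2]. The closest result known to us is that of Duoandikoetxea and Vargas [9], who found the exponent $1+\dim U$ for that operator on radial functions in the plane; see also [17]. We use three known devices: chaining with metric entropy [18], the change of aperture of Fefferman and Stein [11], and a summation argument of Bourgain [5].

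Section 2 proves the penalization results, first for scalar problems and then in the vector and Gaussian settings. Section 3 establishes sharpness and finds the optimal order of the estimate for $N$ directions.

We write $B(x,r)$, $D(x,r)$ and $S(x,r)$ for open balls, closed balls and spheres, and $\lambda B$ for the concentric dilate of a ball $B$. The space $\mathbb R^n$, $n\ge2$, carries the Euclidean norm and Lebesgue measure $|\cdot|$. We put $a_+=\max\{a,0\}$ and $\infty\cdot0=0$. For $h\ge0$,
$$\|h\|_{p,1}:=\int_0^\infty|\{h>\lambda\}|^{1/p}\,d\lambda,\qquad \|h\|_{p,\infty}:=\sup_{\lambda>0}\lambda\,|\{h>\lambda\}|^{1/p}.$$
Then $\|h\|_{p,\infty}\le\|h\|_p\le\|h\|_{p,1}$. The functional $\|\cdot\|_{p,1}$ is a norm, and $\|\cdot\|_{p,\infty}$ is equivalent to a norm when $p>1$. See [13] for Lorentz spaces and maximal functions. Constants such as $C_p$ depend only on their subscripts and may change from line to line.

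## 2. A weighted penalization term

Let $X$ be a real normed space, let $\emptyset\ne M\subset X$ be closed, and let $\emptyset\neq U\subset D(0,1)$. Following [16] for one direction and [10] for a set of directions, put
$$T_U(x,M):=\inf\{t\ge0\mid x+tu\in M\text{ for some }u\in U\},\qquad\inf\emptyset=+\infty.$$
Since $T_U(\cdot,M)\ge d(\cdot,M)$, this function vanishes exactly on $M$. It equals $d(\cdot,M)$ when $U=S(0,1)$. If $U$ is compact, it is lower semicontinuous and the infimum is attained whenever it is finite.

For $s:X\to\mathbb R\cup\{+\infty\}$, consider the problem
$$(\mathcal P_s)\qquad \min s(x)\quad\text{subject to }x\in M.$$
Its local solutions are understood to belong to $M\cap\operatorname{dom}s$. Given $r>0$, define the weight
$$w_r(x):=\sup_{u\in U,\ 0<t<r}\frac{(s(x+tu)-s(x))_+}{t}\quad(x\in\operatorname{dom}s),\tag{2.1}$$
and put $w_r=0$ outside $\operatorname{dom}s$. The weight does not involve $M$. The following elementary observation reduces penalization to estimating it.

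**Proposition 2.1.** *Let $\bar x$ be a local solution of $(\mathcal P_s)$ at which $s$ is lower semicontinuous. Then, for all $r,\varepsilon>0$, $\bar x$ is an unconstrained local minimum of $s+\max\{w_r,\varepsilon\}\,T_U(\cdot,M)$.*

**Proof.** Choose $\rho\in(0,r)$ such that $s\ge s(\bar x)$ on $M\cap B(\bar x,2\rho)$. Then choose $\eta\in(0,\rho)$ such that $s>s(\bar x)-\varepsilon\rho$ on $B(\bar x,\eta)$. Let $x\in B(\bar x,\eta)\cap\operatorname{dom}s$ and $T=T_U(x,M)$. If $T=0$ or $T\ge\rho$, the required inequality follows from these choices.

Otherwise, take $t_j\in[T,\rho)$ and $u_j\in U$ with $t_j\to T$ and $x+t_ju_j\in M$. These points lie in $B(\bar x,2\rho)$, whence
$$s(\bar x)\le s(x+t_ju_j)\le s(x)+w_r(x)t_j.$$
Let $j\to\infty$. $\square$

If $s$ is $L$-Lipschitz around $\bar x$ and $r$ is small, then $w_r\le L$ near $\bar x$. Taking $\varepsilon=L$ and $U=\{u/\|u\|\}$ gives [1, Theorem 2.1].

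From now on, except in Theorem 2.8, $X=\mathbb R^n$ and $U$ is a nonempty closed subset of $S(0,1)$. For $k\ge0$, let $N_k=N_k(U)$ be the largest number of points of $U$ with mutual distances at least $2^{-k}$. For $1\le p<\infty$, set
$$\dim U:=\limsup_{k\to\infty}\frac{\log_2N_k}{k},\qquad \beta_k:=2^{-k(p-1)}N_k,\qquad E_p(U):=\sum_{k\ge0}\beta_k^{1/p}.$$
If $p>1+\dim U$, then $E_p(U)<\infty$. If $p<1+\dim U$, then $\sup_k\beta_k=\infty$.

Fix $r>0$. For a unit vector $a$, a number $\delta\in(0,1]$ and a Borel function $h\ge0$, define
$$A_{a,\delta}h(x):=\sup_{0<t<r}\frac1{\delta t}\int_{(1-\delta)t}^{t}h(x+\tau a)\,d\tau.$$
By Fatou's lemma the averages are lower semicontinuous in $t$. Hence rational $t$ suffice, and $A_{a,\delta}h$ is Borel.

**Lemma 2.2.** *For $1<q<\infty$ one has $\|A_{a,\delta}h\|_q\le C_q\delta^{-1/q}\|h\|_q$. Moreover, $\|A_{a,1}h\|_{1,\infty}\le2\|h\|_1$.*

**Proof.** By Fubini's theorem it is enough to work on the line, with $a=1$. Let $\mathcal H$ be the uncentered Hardy–Littlewood operator. It is bounded on $L^q(\mathbb R)$ and has weak type $(1,1)$ with constant $2$. Since $A_{1,1}h\le\mathcal Hh$, the second assertion follows.

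Put $O=\{\mathcal Hh>\lambda\}$. If $A_{1,\delta}h(x)>\lambda$, then $h$ has mean greater than $\lambda$ on some interval $[x+(1-\delta)t,x+t]$. This interval is contained in $O$, so $\mathcal H1_O(x)\ge\delta$. Consequently,
$$|\{A_{1,\delta}h>\lambda\}|\le2\delta^{-1}|\{\mathcal Hh>\lambda\}|.$$
Multiply by $q\lambda^{q-1}$ and integrate in $\lambda$. $\square$

Adapting the terminology of [15], we call a Borel function $g\ge0$ an *upper gradient* of a real function $\sigma$ on a ball if $|\sigma(y)-\sigma(z)|\le\int_{[z,y]}g$ for every segment $[z,y]$ in that ball. The integral is taken with respect to length.

**Lemma 2.3.** *There is an operator $Q$ on nonnegative Borel functions, depending only on $U$ and $r$, with the following properties.*

(i) *If $\sigma$ is continuous with upper gradient $g$ on $B(x,r)$, then $|\sigma(x+tu)-\sigma(x)|\le t\,Qg(x)$ for all $u\in U$ and $0<t<r$.*

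(ii) *If $1<p<\infty$ and $E_p(U)<\infty$, then $\|Qg\|_p\le C_pE_p(U)\|g\|_p$.*

(iii) *If $1<p<\infty$ and $\beta:=\sup_k\beta_k<\infty$, then $\|Qg\|_{p,\infty}\le C_p\beta^{1/p}\|g\|_{p,1}$.*

**Proof.** Choose $U_k\subset U$ consisting of $N_k$ points with mutual distances at least $2^{-k}$. By maximality, every point of $U$ is at distance less than $2^{-k}$ from $U_k$.

For $k\ge1$ and $b\in U_k$, put $\delta=2^{-(k-1)}$ and fix a *parent* $a\in U_{k-1}$ with $\|b-a\|<\delta$. If $a=b$, put $R_{k,b}g=0$. Otherwise, let $v=(b-a)/\|b-a\|$ and
$$R_{k,b}g:=\delta\big(A_{a,\delta}g+A_{b,\delta}g+A_{a,\delta}A_{v,1}g\big).$$
Define
$$P_0g:=\max_{a\in U_0}A_{a,1}g,\qquad P_kg:=\max_{b\in U_k}R_{k,b}g\quad(k\ge1),\qquad Qg:=\sum_{k\ge0}P_kg.$$

(i) Let $a\ne b$ be as above, and let $\tau\in[(1-\delta)t,t]$. Consider the polygonal path
$$x+ta\ \longrightarrow\ x+\tau a\ \longrightarrow\ x+\tau b\ \longrightarrow\ x+tb,$$
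which lies in $D(x,t)$. The integrals of $g$ over its first and last segments are at most $\delta tA_{a,\delta}g(x)$ and $\delta tA_{b,\delta}g(x)$. The middle segment has direction $v$ and length at most $\delta t<r$, so it contributes at most $\delta tA_{v,1}g(x+\tau a)$. Averaging over $\tau$ gives
$$|\sigma(x+tb)-\sigma(x+ta)|\le tR_{k,b}g(x)\le tP_kg(x).\tag{2.2}$$
Also, $|\sigma(x+ta)-\sigma(x)|\le tP_0g(x)$ for $a\in U_0$. Following the parents of a point $b\in U_m$ down to $U_0$ and adding these estimates, we obtain $|\sigma(x+tb)-\sigma(x)|\le tQg(x)$. Since $\bigcup_mU_m$ is dense in $U$ and $\sigma$ is continuous, (i) follows.

(ii) For $1<q<\infty$, Lemma 2.2 gives $\|R_{k,b}g\|_q\le C_q2^{-k(1-1/q)}\|g\|_q$. Bounding the $q$-th power of a maximum by the sum of the $q$-th powers, we get
$$\|P_kg\|_q\le C_q\big(2^{-k(q-1)}N_k\big)^{1/q}\|g\|_q\qquad(k\ge0).\tag{2.3}$$
Take $q=p$ and sum over $k$.

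(iii) Put $q_0=(1+p)/2$ and $q_1=2p$, and let $G$ be a Borel set of finite measure. By (2.3), $\|P_k1_G\|_q\le C_q(\beta2^{k(p-q)}|G|)^{1/q}$. With $P_k=0$ for $k<0$, summation of geometric series yields, for every $m\in\mathbb Z$,
$$\Big\|\sum_{k\le m}P_k1_G\Big\|_{q_0}^{q_0}\le C_p\beta2^{m(p-q_0)}|G|,\qquad\Big\|\sum_{k>m}P_k1_G\Big\|_{q_1}^{q_1}\le C_p\beta2^{m(p-q_1)}|G|.$$
Given $\lambda>0$, choose $m$ with $2^m\le\lambda^{-1}<2^{m+1}$. Chebyshev's inequality, applied to both sums at level $\lambda/2$, gives
$$|\{Q1_G>\lambda\}|\le C_p\beta\lambda^{-p}|G|.$$
The operator $Q$ is monotone, positively homogeneous and countably subadditive, and $g\le\sum_{j\in\mathbb Z}2^j1_{\{g>2^j\}}$. Since $L^{p,\infty}$ is normable,
$$\|Qg\|_{p,\infty}\le C_p\beta^{1/p}\sum_j2^j|\{g>2^j\}|^{1/p}\le 2C_p\beta^{1/p}\|g\|_{p,1}.\qquad\square$$

We now state the main result. Its constants $C_p$ do not depend on $n$.

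**Theorem 2.4.** *Let $1\le p<\infty$ and $B=B(x_0,r)$. Suppose that $s:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous on $2B$ and belongs to $W^{1,p}(2B)$. Then $w=w_r$ is a Borel function on $B$ with the following properties.*

(i) *For every closed set $M$, every local solution $\bar x\in B$ of $(\mathcal P_s)$ and every $\varepsilon>0$, the point $\bar x$ is an unconstrained local minimum of*
$$s+\max\{w,\varepsilon\}\,T_U(\cdot,M).$$

(ii) *If $E_p(U)<\infty$, in particular if $p>1+\dim U$, then*
$$\|w\|_{L^p(B)}\le C_pE_p(U)\|\nabla s\|_{L^p(2B)}.\tag{2.4}$$

(iii) *If $\beta=\sup_k\beta_k<\infty$, then $\|w\|_{L^{p,\infty}(B)}\le C_p\beta^{1/p}\|\nabla s\|_{L^{p,1}(2B)}$.*

**Proof.** For $\lambda\ge0$ and $x\in B\cap\operatorname{dom}s$, the inequality $w(x)>\lambda$ is equivalent to
$$\sup_{u\in U,\ 0<t<r}\big(s(x+tu)-\lambda t\big)>s(x).$$
Both sides are lower semicontinuous on $B$, so $w$ is Borel. Assertion (i) is Proposition 2.1.

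Let $g$ be a Borel representative of $\|\nabla s\|$ on $2B$, extended by zero. Let $\varphi_j$ be standard nonnegative mollifiers supported in $B(0,1/j)$. On $B(x_0,2r-1/j)$, the smooth function $s_j=s*\varphi_j$ has upper gradient $g_j=g*\varphi_j$. For a fixed $x\in B$ and large $j$, Lemma 2.3(i) therefore gives
$$s_j(x+tu)-s_j(x)\le tQg_j(x)\qquad(u\in U,\ 0<t<r).$$
Lower semicontinuity implies $s(y)\le\liminf_js_j(y)$ at *every* $y\in2B$, while $s_j(x)\to s(x)\in\mathbb R$ for almost every $x\in B$. Hence
$$w\le\liminf_jQg_j\quad\text{almost everywhere on }B.$$
Convolution with $\varphi_j$ increases neither $\|\cdot\|_p$ nor $\|\cdot\|_{p,1}$. For $p>1$, assertions (ii) and (iii) now follow from Lemma 2.3 and Fatou's lemma, applied in case (iii) to the level sets.

For $p=1$, the hypothesis of (ii) never holds, and that of (iii) says that $U$ has exactly $\beta$ elements. We then repeat the argument with $\max_{a\in U}A_{a,1}$ in place of $Q$ and use the second assertion of Lemma 2.2. $\square$

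**Example 2.5.** For no finite $p$ can the weight always be taken constant. Let $M=\{0\}$ and $s(x)=-\|x\|^\alpha$, where $(1-n/p)_+<\alpha<1$. Then $s\in W^{1,p}_{\rm loc}$. For $u\in U$ and any constant $c$,
$$s(-tu)+cT_U(-tu,M)=-t^\alpha+ct<0$$
when $t>0$ is small. On the other hand, $w_r(x)\le\|x\|^{\alpha-1}$, and this function belongs to $L^p_{\rm loc}$.

A constant coefficient does suffice outside small sets.

**Corollary 2.6.** *Under the hypotheses of Theorem 2.4(ii), let $\bar x\in B$ be a local solution of $(\mathcal P_s)$. For a constant $c>0$, put*
$$Z_c:=\{x\in B\mid s(x)+cT_U(x,M)<s(\bar x)\}.$$

(i) *Near $\bar x$, the set $Z_c$ is contained in $\{x\in B\mid w(x)>c\}$. The latter set is independent of $M$ and $\bar x$, and has measure at most $\big(C_pE_p(U)\|\nabla s\|_{L^p(2B)}/c\big)^p$.*

(ii) *Suppose that, for some $\xi\in\mathbb R^n$,*
$$\lim_{\rho\downarrow0}\rho^{-n}\int_{B(\bar x,\rho)}\|\nabla s-\xi\|^p=0,\tag{2.5}$$
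*a condition satisfied by almost every point of $B$. If $c>\max_{u\in U}\langle\xi,u\rangle$, then $Z_c$ has Lebesgue density zero at $\bar x$.*

**Proof.** For (i), take $\varepsilon=c$ in Theorem 2.4 and use Chebyshev's inequality.

For (ii), write $B_\rho=B(\bar x,\rho)$ and let $m_\rho$ be the mean of $s$ on $B_\rho$. Below, $\rho$ is small and $C$ is independent of $\rho$. By (2.5) and the Poincaré inequality, $\int_{B_\rho}|s-m_\rho|\le C\rho|B_\rho|$. Thus $|m_\rho-m_{\rho/2}|\le C\rho$. Lower semicontinuity gives $s(\bar x)\le\liminf_jm_{2^{-j}\rho}\le m_\rho+C\rho$, whence
$$\int_{B_\rho}(s(\bar x)-s)_+\le C\rho|B_\rho|.$$
Fix $R\ge1$. By the last estimate, the points of $Z_c\cap B_\rho$ with $T_U(x,M)\ge R\rho$ form a set of measure at most $C|B_\rho|/(cR)$.

For any other $x\in Z_c\cap B_\rho$, there are $u\in U$ and $0\le t<R\rho$ with $x+tu\in M$ and $s(x)+ct<s(\bar x)$. For small $\rho$, local minimality gives $s(x+tu)-s(x)>ct$, and in particular $t>0$. Hence the weight (2.1) of $s-\langle\xi,\cdot\rangle$, with radius $R\rho$, exceeds $\kappa:=c-\max_{u\in U}\langle\xi,u\rangle>0$ at $x$. By (2.4) on $B_{R\rho}$, these points form a set of measure at most
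$$\big(C_pE_p(U)/\kappa\big)^p\int_{B_{2R\rho}}\|\nabla s-\xi\|^p=o(\rho^n).$$
So the upper density of $Z_c$ at $\bar x$ is at most $C/(cR)$. Let $R\to\infty$. $\square$

We turn to vector problems. Let $Y$ be a normed space, $K\subset Y$ a closed convex pointed cone, and $e\in K\setminus\{0\}$. A point $\bar x\in M$ is a *local Pareto minimum* of $f:\mathbb R^n\to Y$ on $M$ if no $x\in M$ near $\bar x$ satisfies $f(x)\in f(\bar x)-(K\setminus\{0\})$. When $\operatorname{int}K\ne\emptyset$, replacing $K\setminus\{0\}$ by $\operatorname{int}K$ defines *weak* minima. Points where a penalty is infinite are not competitors in the penalized problem.

**Theorem 2.7.** *Let $1<p<\infty$, $E_p(U)<\infty$ and $B=B(x_0,r)$. Let $f$ be continuous on $2B$, and let $g\in L^p(2B)$ be a nonnegative Borel function such that*
$$f(y)-f(z)\in\Big(\int_{[z,y]}g\Big)e-K\tag{2.6}$$
*whenever $y,z\in2B$ and the integral is finite. Then there is a Borel function $w\ge0$ with $\|w\|_{L^p(B)}\le C_pE_p(U)\|g\|_{L^p(2B)}$ which has the following property. For every closed $M$ and every $\varepsilon>0$, each local Pareto minimum $\bar x\in B$ of $f$ on $M$ is an unconstrained local Pareto minimum of*
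$$F:=f+\max\{w,\varepsilon\}\,T_U(\cdot,M)\,e.$$
*If $\operatorname{int}K\neq\emptyset$, the same holds for weak minima.*

For constant $g$, condition (2.6) is the usual Lipschitz condition with respect to the cone $K$.

**Proof.** Extend $g$ by zero and put $w=Qg$. The norm estimate is Lemma 2.3(ii). Let
$$\Sigma=\{y^*\in Y^*\mid y^*\ge0\text{ on }K,\ y^*(e)=1\}.$$
Since $-e\notin K$, separation provides some $y_0^*\in\Sigma$. If $y^*\ge0$ on $K$ and $\theta>0$, then $y^*+\theta y_0^*$ is a positive multiple of an element of $\Sigma$. Hence, by the bipolar theorem, $K=\{y\mid y^*(y)\ge0\text{ for all }y^*\in\Sigma\}$.

Each $y^*\circ f$ with $y^*\in\Sigma$ has upper gradient $g$ on $2B$. Lemma 2.3(i) thus gives
$$f(x+tu)\in f(x)+tw(x)e-K\tag{2.7}$$
for all $u\in U$, $0<t<r$ and $x\in B$ with $w(x)<\infty$.

Let $P$ be $K\setminus\{0\}$ or $\operatorname{int}K$, according to the kind of minimum. In both cases $P+K\subset P$. Choose $\rho\in(0,r)$ such that $\bar x$ is minimal on $M\cap B(\bar x,2\rho)$. Choose $\eta\in(0,\rho)$ such that $B(\bar x,\eta)\subset B$ and $y_0^*(f(\bar x)-f(x))<\varepsilon\rho$ on $B(\bar x,\eta)$.

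Suppose that $x\in B(\bar x,\eta)$ satisfies $F(x)\in f(\bar x)-P$. Then $x\notin M$, so $T=T_U(x,M)\in(0,\infty)$ and $w(x)<\infty$. Applying $y_0^*$ shows that $T<\rho$. There is $u\in U$ with $x+Tu\in M\cap B(\bar x,2\rho)$, and (2.7) yields
$$f(x+Tu)\in F(x)-K\subset f(\bar x)-P.$$
This contradicts the choice of $\rho$. $\square$

Since the estimates do not involve $n$, they have an infinite-dimensional counterpart. Let $\gamma$ be a centered Gaussian measure on a separable Banach space $X$, with Cameron–Martin space $H$. After rescaling the norm of $X$, we may assume $\|\cdot\|\le\|\cdot\|_H$ on $H$. We use the standard fact [4] that, for $\|a\|_H=1$, the measure $\gamma$ is the law of $z+\zeta a$, where $\zeta$ is a standard normal variable independent of the random vector $z$.

**Theorem 2.8.** *Let $U$ be a nonempty compact subset of the unit sphere of $H$, with $\dim U$ computed in $H$, and let $1+\dim U<p<\infty$. Suppose that $s:X\to\mathbb R$ is continuous and that a nonnegative Borel function $g\in L^p(\gamma)$ satisfies*
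$$|s(x+ta)-s(x)|\le\int_0^tg(x+\tau a)\,d\tau\qquad(x\in X,\ t>0,\ \|a\|_H=1).$$
*Then the weight $w_1$ in Proposition 2.1 belongs to $L^q(\gamma)$ for every $q\in[1,p)$.*

**Proof.** Construct $Q$ with $r=1$, measuring lengths in $H$. The proof of Lemma 2.3(i) applies unchanged and gives $w_1\le Qg$. We claim that
$$\|A_{a,\delta}h\|_{L^q(\gamma)}\le C_{q,q_1}\delta^{-1/q}\|h\|_{L^{q_1}(\gamma)}\qquad(1<q<q_1<\infty).\tag{2.8}$$
Fix $z$ and $j\in\mathbb Z$. For $\zeta\in[j,j+1]$, the value $A_{a,\delta}h(z+\zeta a)$ depends only on the values $h(z+\zeta'a)$ with $\zeta'\in[j,j+2]$. For such $\zeta,\zeta'$, the standard normal density satisfies $\phi(\zeta)\le\exp(2|\zeta'|)\phi(\zeta')$. Apply the one-dimensional case of Lemma 2.2, sum over $j$ and integrate in $z$. This gives
$$\|A_{a,\delta}h\|_{L^q(\gamma)}^q\le C_q\delta^{-1}\,\mathbb E\big[h(z+\zeta a)^q\exp(2|\zeta|)\big],$$
and Hölder's inequality proves (2.8).

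Now take $1+\dim U<q<q_1<p$. Using (2.8) for the pairs $(q,q_1)$ and $(q_1,p)$ in the derivation of (2.3), we obtain
$$\|Qg\|_{L^q(\gamma)}\le C_{p,q,q_1}E_q(U)\|g\|_{L^p(\gamma)}<\infty.$$
Smaller exponents follow because $\gamma$ is a probability measure. $\square$

## 3. Sharpness of the conditions

We return to a nonempty closed set $U\subset S(0,1)$ in $\mathbb R^n$. The lower bounds come from the size of the set of points that can reach a small ball along $U$.

**Lemma 3.1.** *Let $k\ge0$, $\delta=2^{-k}$ and $\rho>0$. There is an open set $\Gamma\subset\{x\mid\rho/4<\|x\|<2\rho\}$ such that*
$$|\Gamma|\ge4^{-n}|B(0,1)|\,N_k\delta^{n-1}\rho^n$$
*and, for each $x\in\Gamma$, one has $\|x+tu\|\le\delta\rho$ for some $u\in U$ and $t\in[\rho/2,\rho]$.*

**Proof.** Take $U_k$ as in Lemma 2.3, and consider the points $-tu$ with $u\in U_k$ and $t=(1+i\delta)\rho/2$, $0\le i\le2^k$. The identity
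$$\|tu-t'u'\|^2=(t-t')^2+tt'\|u-u'\|^2$$
shows that their mutual distances are at least $\delta\rho/2$. There are at least $N_k/\delta$ of them. Let $\Gamma$ be the union of the disjoint open balls of radius $\delta\rho/4$ centered at these points. $\square$

Below the threshold, penalization fails even if the weight may depend on $M$ and is only required to have some integrable positive power.

**Theorem 3.2.** *Let $1\le p<\infty$ and suppose that $\sup_k\beta_k=\infty$, as is the case when $p<1+\dim U$. Then there are a continuous compactly supported function $s\in W^{1,p}(\mathbb R^n)$ with $\|\nabla s\|\in L^{p,1}$, and a closed set $M$, with the following properties.*

(i) *The point $0$ is a global solution of $(\mathcal P_s)$ and satisfies (2.5) with $\xi=0$.*

(ii) *If $c:\mathbb R^n\to[0,\infty]$ is measurable and $0$ is a local minimum of $s+c\,T_U(\cdot,M)$, then $\int_Vc^q=\infty$ for every $q>0$ and every open neighborhood $V$ of $0$.*

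(iii) *For every constant $c>0$, the set $\{s+cT_U(\cdot,M)<s(0)\}$ has positive upper density at $0$.*

**Proof.** For $j\ge1$, let $\ell_j=4^{-j}/10$ and $\lambda_j=2^{j^2}$. Choose $a_j$ with $\|a_j\|=10\ell_j$ and put $B_j=B(a_j,\ell_j)$. The balls $3B_j$ are pairwise disjoint and do not contain $0$. We construct one function on each of them, omitting the index $j$ where possible.

Let $\delta=2^{-k}$ and $\rho\in(0,\ell/2)$, both to be fixed below, and take $\Gamma$ from Lemma 3.1. Put $\alpha=|\Gamma|/|2B|<1$ and $m=\lceil1/\alpha\rceil\le2/\alpha$.

We use random translations, as in [19]. Choose $z_1,\dots,z_m$ independently and uniformly in $2B$. For $x\in B$ one has $x-\Gamma\subset2B$. Hence $x$ belongs to $\bigcup_i(z_i+\Gamma)$ with probability $1-(1-\alpha)^m>1/2$. By Fubini's theorem, we can fix the points $z_i$ so that this union covers at least half of $B$ in measure. Set
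$$F=\bigcup_iD(z_i,\delta\rho),\qquad G=\bigcup_iD(z_i,2\delta\rho)\subset3B.$$
By Lemma 3.1,
$$|G|\le\frac{2|2B|}{|\Gamma|}\,|B(0,1)|(2\delta\rho)^n\le C_n|B|\frac{\delta}{N_k}=C_n|B|\frac{\delta^p}{\beta_k}.\tag{3.1}$$
Define the Lipschitz function
$$s_j(x):=-\lambda\rho\,\min\Big\{1,\Big(2-\frac{\|x-a\|}{\ell}\Big)_+\Big\}\,\min\Big\{1,\frac{d(x,F)}{\delta\rho}\Big\}.$$
It vanishes on $F$ and outside $2B$, and equals $-\lambda\rho$ on $B\setminus G$. Almost everywhere, $\|\nabla s_j\|\le(\lambda\rho/\ell)1_{2B}+(\lambda/\delta)1_G$. Together with (3.1), this gives
$$\|\nabla s_j\|_{p,1}\le\frac{\lambda\rho}{\ell}|2B|^{1/p}+\lambda\Big(\frac{C_n|B|}{\beta_k}\Big)^{1/p}.$$
Choose first $k$ with $\beta_k$ large, and then $\rho=\rho_j$ small, so that
$$|G|\le|B_j|/4,\qquad\lambda_j\rho_j\le2^{-j},\qquad\|\nabla s_j\|_{p,1}\le2^{-j}|B_j|^{1/p}.\tag{3.2}$$
The set $W_j=\big(B_j\cap\bigcup_i(z_i+\Gamma)\big)\setminus G$ then has measure at least $|B_j|/4$. On it, $s_j=-\lambda_j\rho_j$ and $T_U(\cdot,F)\le\rho_j$.

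Let $s=\sum_js_j$ and $M=\{s=0\}$. By (3.2), the series converges uniformly and the series of gradients converges in $L^{p,1}$. So $s$ has the stated regularity. The closed set $M$ contains $0$ and all the sets $F$, and $0$ minimizes $s$ on $M$. A ball $B(0,R)$ meets $2B_j$ only if $8\ell_j<R$, whence
$$\int_{B(0,R)}\|\nabla s\|^p\le\sum_{8\ell_j<R}2^{-jp}|B_j|=o(R^n).$$
This proves (i).

On $W_j$ we have
$$s+c\,T_U(\cdot,M)\le(c-\lambda_j)\rho_j.\tag{3.3}$$
Under the hypothesis of (ii), it follows that $c\ge\lambda_j$ on $W_j$ for all large $j$. Therefore $\int_Vc^q\ge2^{qj^2}|B_j|/4\to\infty$.

If $c$ is constant, (3.3) shows that the set in (iii) contains $W_j$ for all large $j$. Since $W_j\subset B(0,11\ell_j)$, its upper density at $0$ is at least $11^{-n}/4$. $\square$

**Corollary 3.3.** *For $1\le p<\infty$, the following assertions are equivalent.*

(i) $\sup_k2^{-k(p-1)}N_k(U)<\infty$.

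(ii) *Whenever $\bar x$ is a local solution of a problem $(\mathcal P_s)$ and, near $\bar x$, the function $s$ is lower semicontinuous and of class $W^{1,p}$ with $\|\nabla s\|\in L^{p,1}$, there is a weight $c\ge0$ of class $L^{p,\infty}$ near $\bar x$ such that $\bar x$ is a local minimum of $s+c\,T_U(\cdot,M)$.*

**Proof.** Theorem 2.4(i) and (iii) show that (i) implies (ii). The converse follows from Theorem 3.2, since $L^{p,\infty}(V)\subset L^q(V)$ for bounded $V$ and $0<q<p$. $\square$

For the whole sphere, $N_k$ is comparable to $2^{k(n-1)}$. Thus, for $1<p<n$, some continuous $W^{1,p}$ problem cannot be penalized by the distance with a weight in any $L^q$, $q>0$. The same problem is penalized with a weight in $L^p$ along every closed set of unit directions of dimension less than $p-1$.

Finally, we examine the constant in (2.4). Let $\Lambda_p(U)\in[0,\infty]$ be the least $\Lambda$ such that
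$$\|w_1\|_{L^p(B(0,1))}\le\Lambda\|\nabla s\|_{L^p(B(0,2))}$$
for all lower semicontinuous $s\in W^{1,p}(B(0,2))$. Below, $\lesssim$ and $\asymp$ allow constants depending on $n$ and $p$.

**Theorem 3.4.** *For $1<p<\infty$,*
$$\Big(\sum_k\beta_k\Big)^{1/p}\lesssim\Lambda_p(U)\le C_p\sum_k\beta_k^{1/p}.\tag{3.4}$$
*Moreover, for $N\ge2$,*
$$\sup_{\operatorname{card}U\le N}\Lambda_p(U)\asymp\begin{cases}N^{\frac{n-p}{p(n-1)}},&1<p<n,\\ \log N,&p=n,\\ 1,&p>n.\end{cases}\tag{3.5}$$

**Proof.** The upper bound in (3.4) is (2.4). For the lower bound, let $J\ge4$, $\eta=2^{-J}$ and $s(x)=\min\{1,(2-\|x\|/\eta)_+\}$. Then $\|\nabla s\|_p^p\lesssim\eta^{n-p}$.

For $3\le k\le J-1$, let $\Gamma_k$ be the set of Lemma 3.1 with $\rho=2^k\eta$. It lies in $B(0,1)$, the function $s$ vanishes on it, and each of its points reaches $\{s=1\}$ in time at most $\rho<1$. Hence $w_1\ge1/\rho$ on $\Gamma_k$. No point belongs to more than three of these sets, so
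$$\int_{B(0,1)}w_1^p\gtrsim\sum_{k=3}^{J-1}N_k2^{-k(n-1)}(2^k\eta)^{n-p}=\eta^{n-p}\sum_{k=3}^{J-1}\beta_k.$$
Since $\beta_0,\beta_1,\beta_2\le N_3\lesssim\beta_3$, letting $J\to\infty$ proves (3.4).

If $\operatorname{card}U\le N$, then $N_k\lesssim\min\{N,2^{k(n-1)}\}$. Splitting the series $E_p(U)$ at an index $J$ with $2^{J(n-1)}\asymp N$ gives
$$E_p(U)\lesssim\sum_{k=0}^J2^{k(n-p)/p}.$$
This yields the upper bounds in (3.5).

The lower bounds for $p>n$, and for bounded $N$, follow from (3.4) and $\beta_0\ge1$. For large $N$, take the largest $J$ with $N_J(S(0,1))\le N$. Let $U$ consist of $N_J(S(0,1))$ unit vectors with mutual distances at least $2^{-J}$. Then $N\asymp2^{J(n-1)}$ and $\beta_J\asymp2^{J(n-p)}$, which settles the case $p<n$.

For $p=n$, keep this $U$ and take $s(x)=\min\{J,(\log_2(1/\|x\|))_+\}$, with $s(0)=J$. Then $\|\nabla s\|_n^n\lesssim J$. If $2^{-J/2}<\|x\|<1$, choose $u\in U$ within distance $2^{-J}$ of $-x/\|x\|$. We have $s(x+\|x\|u)=J$ and $s(x)<J/2$, whence $w_1(x)\ge J/(2\|x\|)$. Integration gives $\int_{B(0,1)}w_1^n\gtrsim J^{n+1}$, and so $\Lambda_n(U)\gtrsim J\asymp\log N$. $\square$

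The estimates (3.4) decide whether $\Lambda_p(U)$ is finite except when $\sum_k\beta_k<\infty=\sum_k\beta_k^{1/p}$. This can occur only for $p=1+\dim U$, and we do not settle that case.
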